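\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage[a4paper,centering]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,mathtools}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem*{thm*}{Theorem}
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\Y{{\mathscr Y}}
\def\F{{\mathscr F}}
\def\cP{{\mathscr P}}
\def\W{{\mathcal W}}
\def\cS{{\mathfrak S}}
\def\de{{\rm d}}
\def\nr#1{\lVert #1\rVert}

\title[Small-time conditional propagation of chaos]{A short proof of small-time conditional propagation of chaos for backward--forward systems with probability-valued strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
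\keywords{Forward--backward equations, mixed strategies, common noise, propagation of chaos.}
\subjclass[2020]{60H10, 60K35, 49N80}

\begin{document}

\begin{abstract}
Melchor Hernandez recently analysed a population of agents, driven by one common Brownian motion, in which states evolve backward and mixed strategies evolve forward. For Lipschitz coefficients that preserve mass and positivity, square-integrable terminal data and a short time horizon, that work proves well-posedness. For i.i.d.\ agent marks it also proves conditional propagation of chaos, with squared errors of order $N^{-1}$ when there are finitely many types. We give a short, self-contained proof of all three results under the same hypotheses. One contraction, with no inner iteration, constructs both the particle system and its limit. A weighted norm keeps the horizon dependent on the Lipschitz constants alone. The only sampling estimate needed is the variance of a binomial variable.
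\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In the evolutionary games of \cite{AFMS}, an agent is described by a point of $\R^d$ and by a mixed strategy, that is, a probability measure on a compact metric space $U$. Forward stochastic versions of such models are studied in \cite{BM,DM}. Melchor Hernandez \cite{MH} introduced a version in which the state is fixed at the final time:
\begin{align}\label{system}
\begin{cases}
\displaystyle Y_t^i=\xi^i+\int_t^T H(Z_s^i,X_s^i,\nu_s^N)\,\de s-\int_t^T Z_s^i\,\de B_s,\\[0.7em]
\displaystyle \mu_t^i=\pi^i+\int_0^t F(Z_s^i,X_s^i,\nu_s^N)\,\de s,\qquad i=1,\dots,N.
\end{cases}
\end{align}
Here $X^i=(Y^i,\mu^i)$, the interaction is $\nu^N_t=\frac1N\sum_i\delta_{X_t^i}$, and the Brownian motion $B$ is the same for every agent. Propagation of chaos for backward equations is treated in \cite{LT}, and with common noise in \cite{Moreau}. Graphon forward--backward systems with common noise are treated under monotonicity conditions in \cite{CS}. Those works have Euclidean state spaces, whereas the forward component of \eqref{system} has to stay in $\cP(U)$.

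The purpose of this note is to simplify the proofs of the three theorems of \cite{MH}. We know of no other proof of them. The coefficients are assumed Lipschitz, and $F$ is assumed to conserve mass and to satisfy $F(z,(x,\lambda),\Psi)+\gamma\lambda\ge0$ for some constant $\gamma$.

\begin{thm*}[Informal statement of Theorem \ref{thm:wp}]
Under these assumptions, \eqref{system} is uniquely solvable for square-integrable terminal data and $T\le T_0$, where $T_0>0$ depends only on the two Lipschitz constants.
\end{thm*}

In \cite{MH}, each step of the fixed-point scheme solves a nonlinear equation in $\cP(U)$ by a second, infinite iteration. That iteration uses the damped integral formula of Br\'ezis \cite[Chapter I.3]{Brezis}. We apply the formula only once per step. For forward systems, Br\'ezis's method is combined with a Picard scheme in \cite{BM}. In a coupled backward--forward system the contraction comes from the smallness of $T$, as in \cite{Antonelli}, and a crude estimate would require $\gamma T$ to be small. This would give a weaker theorem. Our main observation is that a Bielecki-type weight \cite{Bielecki} of rate $1/T$, together with a factor $1+\gamma T$ on the strategy component, gives the contraction ratio
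\[
\frac{\kappa+\gamma T}{1+\gamma T},
\]
where $\kappa$ does not involve $\gamma$. Hence $\kappa<1$ is enough, however large $\gamma$ is.

We run this contraction once, for agents indexed by a probability space of labels. A finite label space gives \eqref{system}, and the space of marks gives the limit. Reading a particle system as a mean-field equation on a finite probability space is Tanaka's idea \cite{Tanaka}; see also \cite{CDFM}. Representing conditional laws on a product space is also standard \cite{CD,Moreau}.

\begin{thm*}[Informal statement of Theorems \ref{thm:chaos} and \ref{thm:rate}]
Suppose moreover that the data come from i.i.d.\ marks independent of $B$. For $T\le T_0$ the conditional mean-field equation is uniquely solvable, and the particles and their empirical law converge to it in mean square, uniformly in time. If the marks take finitely many values, the squared errors are $O(N^{-1})$.
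\end{thm*}

Like \cite{MH}, we use synchronous coupling \cite{Sznitman}. There, the sampling error is shown to vanish by means of regular conditional laws on path space, a conditional strong law of large numbers and the de la Vall\'ee Poussin criterion. The finite-type rate is then obtained from a separate binomial computation. We keep only the binomial computation and deduce the general case from it by density. Approximation on finite partitions is a classical tool for empirical measures \cite{Dudley,BLG}; here we partition the space of marks. Finally, by estimating the largest individual error directly, we avoid both the second error norm and the exchangeability argument of \cite{MH}.

Section \ref{sec:prelim} fixes the setting, Section \ref{sec:results} states the results, and Section \ref{sec:proofs} proves them. No result of \cite{MH} is assumed.

\section{Preliminaries}\label{sec:prelim}

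\subsection{Probability measures}
Let $U$ be a compact metric space, and give ${\rm Lip}(U)$ the norm $\nr{\phi}_\infty+{\rm Lip}(\phi)$. Let $\F(U)$ be the closed linear span of $\cP(U)$ in the dual space, whose norm is the bounded Lipschitz norm. Then $\F(U)$ is a separable Banach space and $\cP(U)$ is a compact convex subset of it \cite[Section 2.1]{AFMS}. We write $|\cdot|$ for the Euclidean, Frobenius and bounded Lipschitz norms alike, and set
\[
\Y\coloneqq\R^d\times\cP(U)\subset\cS\coloneqq\R^d\times\F(U),\qquad |(x,\sigma)|\coloneqq|x|+|\sigma|.
\]
Fix $\lambda_0\in\cP(U)$ and put $y_0\coloneqq(0,\lambda_0)$.

On the set $\cP_1(\cS)$ of laws with finite first moment, $\W_1$ is the infimum of the mean distance over all couplings. For integrable $\cS$-valued maps $V,V'$ on a probability space $(A,\alpha)$, and for probability vectors $p,q$ and points $y_1,\dots,y_M\in\cS$, we have
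\begin{align}
\W_1(V_\#\alpha,V'_\#\alpha)&\le\int_A|V-V'|\,\de\alpha,\label{coupling}\\
\W_1\Bigl(\sum_{j=1}^Mp_j\delta_{y_j},\sum_{j=1}^Mq_j\delta_{y_j}\Bigr)&\le\sum_{j=1}^M|p_j-q_j|\,|y_j-y_0|.\label{weights}
\end{align}
For \eqref{coupling}, use the joint law of $(V,V')$. For \eqref{weights}, leave the mass $\min(p_j,q_j)$ at $y_j$ and move the rest through $y_0$.

\subsection{Our setting}\label{sub:setting}
Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$, defined on a complete probability space $(\Omega,\P)$. We call $(\F_t)$ an \emph{enlarged Brownian filtration} if it is the usual augmentation of $\sigma(\zeta,B_s:s\le t)$, where $\zeta$ is a random element independent of $B$, possibly constant. For a process $V$ set
\[
\nr{V}^2\coloneqq\E\int_0^T|V_t|^2\,\de t,\qquad \nr{V}_S^2\coloneqq\E\sup_{t\le T}|V_t|^2 .
\]
The coefficients $H$ and $F$ map $\R^{d\times d}\times\Y\times\cP_1(\Y)$ to $\R^d$ and $\F(U)$, respectively. By \emph{data} we mean a terminal value $\xi\in L^2(\F_T;\R^d)$ and an $\F_0$-measurable initial strategy $\pi$ with values in $\cP(U)$.

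\begin{defn}\label{def:sol}
Let $\Psi$ be a continuous adapted process in $(\cP_1(\Y),\W_1)$. A \emph{solution with data $(\xi,\pi)$ and interaction $\Psi$} consists of a continuous adapted $\Y$-valued process $X=(Y,\mu)$ and a predictable process $Z$ with the following properties. The drivers
\begin{align}\label{drivers}
h_t\coloneqq H(Z_t,X_t,\Psi_t),\qquad f_t\coloneqq F(Z_t,X_t,\Psi_t)
\end{align}
satisfy $\nr Y_S+\nr Z+\nr h+\nr f<\infty$, and almost surely, for all $t\in[0,T]$,
\begin{align}
Y_t&=\xi+\int_t^Th_s\,\de s-\int_t^TZ_s\,\de B_s,\label{backward}\\
\mu_t&=\pi+\int_0^tf_s\,\de s\qquad\text{(Bochner integral in $\F(U)$).}\label{forward}
\end{align}
\end{defn}

A solution of \eqref{system} is a family of $N$ such solutions with interaction $\nu^N$. Uniqueness means up to indistinguishability for $X$, and $\de t\otimes\de\P$-almost everywhere for $Z$.

Now let $A$ be a Polish space of \emph{labels}, with a Borel probability measure $\alpha$. On $(A\times\Omega,\alpha\otimes\P)$ we use the enlarged Brownian filtration in which $\zeta$ is replaced by $(a,\zeta)$, where $a$ is the label. The norms above then include integration in $a$. We take product-measurable versions of all processes, which changes them only on null sets. For a process $X$ on $A\times\Omega$ with values in $\cS$, define
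\[
[X]_t(\omega)\coloneqq\int_A\delta_{X_t(a,\omega)}\,\alpha(\de a).
\]
If $X$ is predictable and $\nr X<\infty$, Fubini's theorem shows that $[X]$ is predictable and has finite first moment for almost every $(t,\omega)$. By \eqref{coupling} and Jensen's inequality,
\begin{align}\label{nonexp}
\nr{\W_1([X],[\widetilde X])}\le\nr{X-\widetilde X}.
\end{align}
If $X$ is continuous and $\nr X_S<\infty$, then $[X]$ is almost surely $\W_1$-continuous. This follows from dominated convergence, since $\W_1([X]_s,[X]_t)\le\int_A|X_s-X_t|\,\de\alpha$.

\subsection{Assumptions}
The hypotheses are those of \cite{MH}, where $\gamma$ is called $\delta$. There are constants $L_H,L_F,\gamma\ge0$ such that, for all values of the arguments:
\begin{enumerate}
\item[(A1)] $|H(z,y,\Psi)-H(z',y',\Psi')|\le L_H\bigl(|z-z'|+|y-y'|+\W_1(\Psi,\Psi')\bigr)$;
\item[(A2)] $|F(z,y,\Psi)-F(z',y',\Psi')|\le L_F\bigl(|z-z'|+|y-y'|+\W_1(\Psi,\Psi')\bigr)$;
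\item[(A3)] $\langle F(z,y,\Psi),1\rangle=0$;
\item[(A4)] $F(z,(x,\lambda),\Psi)+\gamma\lambda$ is a nonnegative finite measure.
\end{enumerate}
Increasing $\gamma$ preserves (A4), so we take $\gamma>0$. Then (A3) and (A4) give
\begin{align}\label{inward}
\lambda+\gamma^{-1}F(z,(x,\lambda),\Psi)\in\cP(U).
\end{align}

We also need the classical backward equation with a given driver; see \cite{PP} and \cite[Lemmas 2.2 and 2.3]{MH}. We recall the argument.

\begin{lem}\label{lem:bsde}
In an enlarged Brownian filtration, let $\xi\in L^2(\F_T;\R^d)$ and let $h$ be predictable with $\nr h<\infty$. Then \eqref{backward} has a unique solution with $Y$ continuous and adapted, $Z$ predictable and $\nr Y_S+\nr Z<\infty$. If $\xi=0$, then
\begin{align}\label{bsde}
\nr Z\le\sqrt T\,\nr h,\qquad \nr Y\le T\nr h,\qquad \nr Y_S\le2\sqrt T\,\nr h .
\end{align}
\end{lem}

\begin{proof}
Every $\eta\in L^2(\F_T;\R^d)$ has the form $\E[\eta\mid\F_0]+\int_0^TZ\,\de B$ with $\nr Z<\infty$. Indeed, It\^o's representation theorem gives this for a bounded function of $\zeta$ times a square-integrable function of $B$. Such products span a dense subspace, and It\^o's isometry allows passage to the limit. Take $\eta=\xi+\int_0^Th\,\de s$ and $Y_t=\E[\eta\mid\F_0]+\int_0^tZ\,\de B-\int_0^th\,\de s$. This is a solution.

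Consider any solution with $\xi=0$, and put $I=\int_0^T|h|\,\de s$, so that $\E I^2\le T\nr h^2$. Conditioning \eqref{backward} gives $|Y_t|\le\E[I\mid\F_t]$, and the bounds on $Y$ follow from the inequalities of Jensen and Doob. Also $\int_0^TZ\,\de B=\eta-\E[\eta\mid\F_0]$, so $\nr Z^2\le\E|\eta|^2\le\E I^2$. Uniqueness follows by linearity.
\end{proof}

\subsection{Agent marks and common-noise filtrations}
For the population limit, let $(\Theta^i)_{i\ge1}$ be i.i.d.\ marks in a Polish space $E$, independent of $B$. The data are
\begin{align}\label{data}
\xi^i=G(\Theta^i,B),\qquad \pi^i=J(\Theta^i),\qquad \E|\xi^1|^2<\infty,
\end{align}
with $G:E\times C([0,T],\R^d)\to\R^d$ and $J:E\to\cP(U)$ measurable. Three enlarged Brownian filtrations occur: $(\F^B_t)$, with $\zeta$ constant; $(\F^i_t)$, with $\zeta=\Theta^i$; and the particle filtration, with $\zeta=(\Theta^i)_{i\ge1}$.

\section{Our results}\label{sec:results}
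Set
\begin{align}\label{constants}
T_0\coloneqq\max\{1,\,6L_H+6L_F\}^{-2},\qquad C\coloneqq20L_H^2+4L_F^2 .
\end{align}

\begin{thm}[Well-posedness]\label{thm:wp}
Assume {\rm(A1)--(A4)} and $0<T\le T_0$. For every enlarged Brownian filtration, every label space $(A,\alpha)$ and all data on $A\times\Omega$, there is exactly one solution $(X,Z)$ with interaction $[X]$. In particular, \eqref{system} has a unique solution for every $N$ and all data $(\xi^i,\pi^i)_{i\le N}$.
\end{thm}

Let $(X^{i,N},Z^{i,N})_{i\le N}$, with $X^{i,N}=(Y^{i,N},\mu^{i,N})$, be the solution of \eqref{system} with data \eqref{data} in the particle filtration. Let $\nu^N$ be its empirical law.

\begin{thm}[Conditional propagation of chaos]\label{thm:chaos}
Assume {\rm(A1)--(A4)}, \eqref{data} and $0<T\le T_0$.
\begin{enumerate}
\item[(a)] For each $i$ there is, in the filtration $(\F^i_t)$, exactly one solution $(\overline X^i,\overline Z^i)$ with data $(\xi^i,\pi^i)$ and interaction
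\[
m_t=\mathcal L(\overline X^i_t\mid\F^B_t).
\]
Here $m$ can be taken $\F^B$-adapted, $\W_1$-continuous and the same for all $i$. Given $B$, the paths $\overline X^i=(\overline Y^i,\overline\mu^i)$ are i.i.d.
\item[(b)] With $\overline\nu^N_t\coloneqq\frac1N\sum_{i=1}^N\delta_{\overline X^i_t}$, we have
$\varepsilon_N\coloneqq\E\sup_{t\le T}\W_1(\overline\nu^N_t,m_t)^2\to0$.
\item[(c)] The individual errors
\[
\mathcal E_{i,N}^2\coloneqq\nr{Y^{i,N}-\overline Y^i}_S^2+\nr{Z^{i,N}-\overline Z^i}^2+\nr{\mu^{i,N}-\overline\mu^i}_S^2
\]
and the empirical law satisfy
\begin{align}\label{errors}
\max_{i\le N}\mathcal E_{i,N}^2\le CT^2\varepsilon_N,\qquad
\E\sup_{t\le T}\W_1(\nu^N_t,m_t)^2\le(4CT^2+2)\,\varepsilon_N .
\end{align}
\end{enumerate}
Hence both quantities in \eqref{errors} tend to zero, and so does $\frac1N\sum_i\mathcal E_{i,N}^2$. For fixed $k$, the paths $(X^{i,N})_{i\le k}$ converge uniformly, in probability, to the conditionally independent paths $(\overline X^i)_{i\le k}$.
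\end{thm}

\begin{thm}[Quantitative conditional propagation of chaos]\label{thm:rate}
Under the hypotheses of Theorem \ref{thm:chaos}, suppose that the law of $\Theta^1$ is supported on at most $M$ points. Then $K_T\coloneqq\nr{\overline X^1-y_0}_S^2$ is finite and, for $1\le k\le N$,
\begin{gather*}
\varepsilon_N\le\frac{MK_T}N,\qquad
\frac1k\sum_{i=1}^k\mathcal E_{i,N}^2\le\frac{CT^2MK_T}N,\\
\E\sup_{t\le T}\W_1(\nu^N_t,m_t)^2\le\frac{(4CT^2+2)MK_T}N .
\end{gather*}
\end{thm}

\begin{rem}
These statements contain \cite[Theorems 3.1--3.3]{MH}, with $T_*=T_{\rm ch}=T_0$. The bounds there have the constant $80L_H^2+12L_F^2e^{2L_F}\ge3C$ in place of $C$.

Those theorems do not specify the thresholds. The proof of propagation of chaos in \cite{MH} takes $T\le1/\max\{1,Q\}$, where $Q=240L_H^2+36L_F^2e^{2L_F}$, and every such $T$ is at most $T_0$. Indeed, if $L_F\ge1/12$, then Cauchy--Schwarz gives $36(L_H+L_F)^2\le(3/20+e^{-1/6})Q\le Q$. Otherwise $36(L_H+L_F)^2\le\max\{1,144L_H^2\}$. For the finite system alone, the proof in \cite{MH} permits a horizon up to four times $1/\max\{1,Q\}$, a numerical value that we have not tried to match.
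\end{rem}

\section{Proofs}\label{sec:proofs}
The condition $T\le T_0$ implies $T\le\sqrt T$ and $(L_H+L_F)\sqrt T\le1/6$. We use it only through
\begin{align}\label{small}
\kappa\coloneqq(\sqrt T+2T)L_H+2eTL_F\le\frac e3<1,\qquad(\sqrt T+2T)L_H+2TL_F\le\frac12 .
\end{align}

\begin{proof}[Proof of Theorem \ref{thm:wp}]
We work on $A\times\Omega$. Let $\mathcal K$ be the set of predictable triples $u=(Y,Z,\mu)$ with $\nr Y+\nr Z<\infty$ and $\mu\in\cP(U)$ almost everywhere, identified when they agree almost everywhere. This is a nonempty closed subset of an $L^2$ space. Put
\[
\nr V_*\coloneqq\nr{(e^{1-t/T}V_t)_{t\le T}},\qquad\text{so that}\quad\nr V\le\nr V_*\le e\nr V .
\]
For two elements of $\mathcal K$, write $\Delta$ for differences and set
\[
r\coloneqq\nr{\Delta Z}+2\nr{\Delta Y}+2\nr{\Delta\mu}_*,\qquad
D\coloneqq r+2\gamma T\nr{\Delta\mu}_* .
\]
The distance $D$ is equivalent to the $L^2$ distance, so $(\mathcal K,D)$ is complete. Note that $D\le(1+\gamma T)r$.

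\smallskip
\noindent\textit{Step 1: The map.}
Given $u\in\mathcal K$, put $X=(Y,\mu)$ and define $h,f$ by \eqref{drivers} with $\Psi=[X]$. By (A1), (A2) and \eqref{nonexp},
\begin{align}\label{lip}
\nr{\Delta h}\le L_H\,r,\qquad\nr{\Delta f}\le L_F\,r .
\end{align}
Comparison with the constant triple $(0,0,\lambda_0)$ shows that $\nr h$ and $\nr f$ are finite. Let $(Y',Z')$ be the solution given by Lemma \ref{lem:bsde} for $\xi$ and $h$, and let
\begin{align}\label{damped}
\mu'_t\coloneqq e^{-\gamma t}\pi+\int_0^t\gamma e^{-\gamma(t-s)}\bigl(\mu_s+\gamma^{-1}f_s\bigr)\,\de s .
\end{align}
The weights in \eqref{damped} are nonnegative and have total mass one. By \eqref{inward}, $\mu'_t$ is an average of points of the closed convex set $\cP(U)$, and so belongs to it. Since $\mu'$ is continuous and adapted, $\Phi(u)\coloneqq(Y',Z',\mu')$ lies in $\mathcal K$.

\smallskip
\noindent\textit{Step 2: Contraction.}
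By \eqref{damped},
\[
e^{1-t/T}|\Delta\mu'_t|\le\int_0^te^{-(\gamma+1/T)(t-s)}\,e^{1-s/T}\bigl(\gamma|\Delta\mu_s|+|\Delta f_s|\bigr)\,\de s .
\]
The convolution kernel has integral at most $T/(1+\gamma T)$. Young's inequality and \eqref{lip} therefore give
\[
(1+\gamma T)\nr{\Delta\mu'}_*\le\gamma T\nr{\Delta\mu}_*+eTL_F\,r .
\]
By \eqref{bsde} and \eqref{lip}, we also have $\nr{\Delta Z'}+2\nr{\Delta Y'}\le(\sqrt T+2T)L_H\,r$. Hence the distance $D'$ between the two images satisfies
\[
D'\le\kappa r+2\gamma T\nr{\Delta\mu}_*=D-(1-\kappa)r\le\frac{\kappa+\gamma T}{1+\gamma T}\,D .
\]
Since $\kappa<1$, the map $\Phi$ has exactly one fixed point.

\smallskip
\noindent\textit{Step 3: Identification.}
By variation of constants, \eqref{damped} is the unique continuous solution of the linear equation
\begin{align}\label{linear}
\mu'_t=\pi+\int_0^t\bigl(f_s+\gamma(\mu_s-\mu'_s)\bigr)\,\de s .
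\end{align}
If $\Phi(u)=u$, then $(Y',Z',\mu')$ agrees with $u$ almost everywhere. It therefore has the same drivers, and \eqref{linear} reduces to \eqref{forward}. So it is a solution with the required interaction. Conversely, any such solution lies in $\mathcal K$ and satisfies \eqref{backward}, and also \eqref{linear} with $\mu'=\mu$. It is therefore a fixed point.

Finally, let $\alpha$ be uniform on $A=\{1,\dots,N\}$. A process on $A\times\Omega$ is then an $N$-tuple of processes on $\Omega$, and $[X]=\nu^N$. This gives the assertion about \eqref{system}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chaos}]
The three steps prove (a), (b) and (c) in turn.

\smallskip
\noindent\textit{Step 1: The limit copies.}
Apply Theorem \ref{thm:wp} over $(\Omega,\F^B_T,\P)$ with the filtration $(\F^B_t)$. Take $A=E$, let $\alpha$ be the law of $\Theta^1$, and take the data $G(a,B)$ and $J(a)$. Call the solution $(X,Z)$, and put
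\[
\iota_i(\omega)\coloneqq(\Theta^i(\omega),\omega),\qquad(\overline X^i,\overline Z^i)\coloneqq(X,Z)\circ\iota_i,\qquad m\coloneqq[X].
\]
Since $\Theta^i$ is independent of $\F^B_T$, the map $\iota_i$ sends $\P$ to $\alpha\otimes\P$ on $\mathcal B(E)\otimes\F^B_T$. Composition with $\iota_i$ turns $(a,B)$ into $(\Theta^i,B)$, and these pairs generate the filtration on $E\times\Omega$ and the filtration $(\F^i_t)$, respectively. By the Doob--Dynkin lemma, $V\mapsto V\circ\iota_i$ is thus a bijection, modulo null sets, between the continuous adapted processes of the two filtrations, and likewise between the predictable ones. It preserves norms and time integrals. It also preserves It\^o integrals: this is clear for elementary integrands and extends by isometry.

Let $V$ be an adapted $\Y$-valued process on $E\times\Omega$ and let $\varphi$ be bounded and Borel. As $V_t$ has a $\mathcal B(E)\otimes\F^B_t$-measurable version, independence gives
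\[
\E\bigl[\varphi(V_t\circ\iota_i)\mid\F^B_t\bigr]=\int_E\varphi(V_t(a,\cdot))\,\alpha(\de a),
\qquad\text{that is,}\qquad\mathcal L(V_t\circ\iota_i\mid\F^B_t)=[V]_t .
\]
The bijection therefore matches the solutions in Theorem \ref{thm:wp} with the solutions in (a). This proves existence and uniqueness. The process $m=[X]$ does not involve $i$, and it is adapted and continuous by Section \ref{sub:setting}. The paths $\overline X^i=X(\Theta^i,\cdot)$ are i.i.d.\ given $B$, because $X$ is $\mathcal B(E)\otimes\F^B_T$-measurable and the marks are i.i.d.\ and independent of $B$.

\smallskip
\noindent\textit{Step 2: The sampling error.}
Let $\mathcal V$ be the space of $\mathcal B(E)\otimes\F^B_T$-measurable maps $V:E\times\Omega\to C([0,T],\cS)$ with $\nr V_S<\infty$. They need not be adapted. Define
\[
s_N(V)\coloneqq\Bigl\lVert\W_1\Bigl(\frac1N\sum_{i=1}^N\delta_{V\circ\iota_i},[V]\Bigr)\Bigr\rVert_S,
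\qquad\text{so that}\quad\varepsilon_N=s_N(X)^2 .
\]
By \eqref{coupling}, replacing $V$ by $V'$ changes the distance at time $t$ by at most
$\frac1N\sum_i|V_t-V'_t|\circ\iota_i+\int_E|V_t-V'_t|\,\de\alpha$. Hence
\begin{align}\label{slip}
s_N(V')\le s_N(V)+2\nr{V-V'}_S\qquad\text{for every }N.
\end{align}
Taking $V=0$ shows that $s_N$ is finite.

Say that $V\in\mathcal V$ has \emph{$M$ types} if there is a Borel partition $E_1,\dots,E_M$ of $E$ such that $V(a,\omega)=V^j(\omega)$ for $a\in E_j$, with $\nr{V^j}_S<\infty$. Put $p_j=\alpha(E_j)$ and $\widehat p_j=\frac1N\#\{i\le N:\Theta^i\in E_j\}$. Then $\widehat p_j$ has mean $p_j$ and variance at most $p_j/N$, and it is independent of $V^j$. By \eqref{weights} and the inequalities of Minkowski and Cauchy--Schwarz,
\begin{align}\label{types}
s_N(V)\le\sum_{j=1}^M\sqrt{\frac{p_j}N}\,\nr{V^j-y_0}_S\le\sqrt{\frac MN}\,\nr{V-y_0}_S .
\end{align}
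Maps with finitely many types are dense in $\mathcal V$. Indeed, simple functions are dense, and every set in a product $\sigma$-field can be approximated in measure by finite unions of rectangles. For each such $V$, \eqref{slip} and \eqref{types} give $\limsup_Ns_N(X)\le2\nr{X-V}_S$. Thus $\varepsilon_N\to0$.

\smallskip
\noindent\textit{Step 3: Particles and copies.}
Since $B$ is a Brownian motion in the particle filtration, the copies solve their equations in that filtration too. Let $\Delta$ now denote particle minus copy, and put $w_t\coloneqq\W_1(\overline\nu^N_t,m_t)$. By \eqref{coupling},
\begin{align}\label{triangle}
\W_1(\nu^N_t,m_t)\le\frac1N\sum_{j=1}^N|\Delta X^j_t|+w_t .
\end{align}
Consider the finite number
\[
\rho\coloneqq\max_{i\le N}\nr{\Delta Z^i}+2\max_{i\le N}\nr{\Delta X^i}+\nr w .
\]
By (A1), (A2) and \eqref{triangle}, the drivers satisfy $\nr{\Delta h^i}\le L_H\rho$ and $\nr{\Delta f^i}\le L_F\rho$ for every $i$. A particle and its copy have the same data. So \eqref{bsde} applies to $(\Delta Y^i,\Delta Z^i)$, while \eqref{forward} gives $\nr{\Delta\mu^i}_S\le\sqrt TL_F\rho$ and $\nr{\Delta\mu^i}\le TL_F\rho$. Using \eqref{small}, we obtain
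\[
\rho\le\bigl((\sqrt T+2T)L_H+2TL_F\bigr)\rho+\nr w\le\tfrac12\rho+\nr w .
\]
Hence $\rho^2\le4\nr w^2\le4T\varepsilon_N$. The same bounds now give
\[
\mathcal E^2_{i,N}\le(5L_H^2+L_F^2)\,T\rho^2\le CT^2\varepsilon_N\qquad(i\le N).
\]
Since $\nr{\Delta X^j}_S^2\le2\mathcal E_{j,N}^2$ and $\nr w_S^2=\varepsilon_N$, inequality \eqref{triangle} yields
\[
\nr{\W_1(\nu^N,m)}_S^2\le2\max_{j\le N}\nr{\Delta X^j}_S^2+2\varepsilon_N\le(4CT^2+2)\,\varepsilon_N .
\]
This proves \eqref{errors}. The final assertions follow from (b) and Markov's inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
If $\alpha$ is supported on at most $M$ points, the process $X$ of the previous proof agrees almost everywhere with a map having at most $M$ types. Moreover $K_T=\nr{X-y_0}_S^2<\infty$. Thus \eqref{types} gives $\varepsilon_N\le MK_T/N$, and \eqref{errors} gives the other two bounds.
\end{proof}

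\section{Conclusion}
The three theorems of \cite{MH} follow from one contraction, one binomial estimate and one absorption inequality. In our scheme the positivity constant $\gamma$ affects the contraction ratio, but it plays no role in the horizon or in the error constant $C$. The restrictions of \cite{MH} remain: the horizon is short, and the rate $N^{-1}$ is proved only for finitely many types.

\end{document}
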